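# A sampling method for solving equilibrium problems without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a closed convex subset of $\mathbb R^n$ whose bifunction is continuous and is convex in its second argument. Neither generalized monotonicity nor a Minty solution is assumed. We give a method whose iterates tend to infinity exactly when there is no solution. Otherwise a subsequence converges to a solution nearest to the starting point. The whole sequence converges if the nearest solution is unique and satisfies one of three conditions: a local Minty inequality, a one-sided Hölder-type bound, or stability under perturbations. This extends the results of Anh, Tuan and Long for pseudomonotone problems. A variant converges to some solution as soon as one solution satisfies either of the first two conditions. We also show that some condition is necessary: for $n\ge2$, no method based on finitely many evaluations per iteration, even a randomized one, converges to a solution of every continuous variational inequality on the cube. The cost of our method is exponential in $n$, which no deterministic method of this kind can avoid when seeking the nearest solution.

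**MSC:** 65K10; 90C33; 90C60

**Keywords:** equilibrium problem; nonmonotone bifunction; nearest solution; sampling method; essential solution

## 1 Introduction

Given a set $C\subseteq\mathbb R^n$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem $\mathrm{EP}(f,C)$ of Blum and Oettli [1] asks for a point $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
We write $\mathrm{Sol}(f)$ for its solution set. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F:C\to\mathbb R^n$. Our standing assumptions are:

- **A₁.** $C$ is nonempty, closed and convex.
- **A₂.** For each $x\in C$, the function $f(x,\cdot)$ is convex and $f(x,x)=0$.
- **A₃.** $f$ is continuous on $C\times C$.

The bifunctions satisfying A₂ and A₃ form a completely metrizable space $\mathcal B$ under uniform convergence on bounded sets.

Anh, Tuan and Long [2] treated polyhedral sets $C$ and pseudomonotone bifunctions, for which $f(x,y)\ge0$ implies $f(y,x)\le0$. They also assumed that $\partial f(x,\cdot)(x)$ is nonempty and upper semicontinuous. Their Theorem 3.3 states that an interior proximal linesearch method converges to the solution nearest to the starting point $x^0$. Their Theorem 3.5 states that the iterates tend to infinity if and only if no solution exists.

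Later work replaced pseudomonotonicity by the existence of a *Minty solution*, a point $x^*\in C$ with $f(z,x^*)\le0$ for all $z\in C$. This was done by Ye and He [3] for variational inequalities, by Strodiot, Vuong and Nguyen [4] and Dinh and Kim [5] in Hilbert spaces, and by Yen and Muu [6] for quasiconvex bifunctions. Anagnostides *et al.* [7] obtained a polynomial-time algorithm for Lipschitz variational inequalities under this condition, and also under a weakened form of it. However, these hypotheses are global, and they fail for simple market models (Example 5.2). The solution found need not be the nearest one. Djafari Rouhani and Mohebbi [8] have announced a proximal-type method without monotonicity that converges whenever its iterates are bounded.

Global methods need no such structure. Simplicial algorithms [9, 10] on compact sets produce sequences whose cluster points are solutions. Lucidi, Passacantando and Rinaldi [11] apply a DIRECT-type search to a Lipschitz gap function. These results do not give convergence of the whole sequence to the nearest solution.

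Our aim is to determine how much of the two theorems of [2] survives without any monotonicity. By a *modulus* we mean a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We fix one in advance. The default choice is $\omega(t)=1/\log(1+1/t)$, for which $t^\alpha=O(\omega(t))$ as $t\to0$, for every $\alpha>0$. Consider the following conditions on a single solution $x^*$:

- **B₁.** $f(z,x^*)\le0$ for all $z\in C$ near $x^*$.
- **B₂.** There is $L\ge0$ such that $f(z,y)\ge-L\,\omega(\|z-x^*\|)$ for all $z,y\in C$ near $x^*$.
- **B₃.** $\operatorname{dist}(x^*,\mathrm{Sol}(g_j))\to0$ whenever $g_j\to f$ in $\mathcal B$.

Condition B₃ says that $x^*$ is essential in the sense of Fort [12, 13]. We call a solution *regular* if it satisfies one of B₁–B₃ or is a limit of such solutions. Under A₁–A₃ we prove the following.

1. The criterion for unsolvability in [2] holds for a new method with no further assumption. This method converges to the nearest solution whenever that solution is unique and regular (Theorem 3.5).
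2. All solutions are regular if $f$ is pseudomonotone, if $f$ is locally Hölder continuous (with the default $\omega$), or if $f$ lies in a certain dense $G_\delta$ subset of $\mathcal B$ (Corollary 3.6).
3. A variant converges to a solution from every starting point if at least one solution satisfies B₁ or B₂ (Theorem 3.8). In $\mathbb R^n$, the Minty inequality of [3–5] is therefore needed only locally.
4. For methods that evaluate $f(z,\cdot)$ at finitely many points $z$ per iteration, we characterize the families of concave moduli that admit a convergent method for variational inequalities on $[0,1]^n$, $n\ge2$ (Theorem 4.1). For deterministic methods, B₃ characterizes the problems near which a unique nearest solution can be approximated reliably (Theorem 4.2). For these methods uniqueness cannot be dropped either (Proposition 4.3).

Our method samples the feasible set, and its cost is exponential in $n$ (see Remark 4.4). On a problem known to be pseudomonotone, an iteration of the method of [2] is far cheaper. The gain is in the range of problems solved.

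Several ingredients are borrowed. Choosing the admissible point nearest to $x^0$ follows [2], and under B₂ alone the argument is essentially the residual method of regularization theory [14]. Pooling information from nearby points goes back to Goldstein [15]. The genericity argument is Fort's, and the interpolation in Lemma 3.2 is in the spirit of [9]. The negative results use adversary arguments, like the lower bounds of [16, 17].

Section 2 describes the method and Section 3 proves its convergence. Section 4 contains the negative results, and Section 5 treats Cournot-Nash models.

## 2 Proposed algorithm

We write $B(x,t)$ for the closed ball and put $\operatorname{dist}(x,\emptyset)=+\infty$. For $x\in C$ and a nonempty finite set $Z\subseteq C$, define
$$r(x,Z)=-\min\Big\{\max_{z\in Z}f(z,y):\ y\in C\cap B(x,1)\Big\},\qquad r(x)=r(x,\{x\}).$$
Each value is obtained from one convex program. Clearly $r(x)\ge0$, with equality at solutions, and $r(x,Z)\le r(x)$ when $x\in Z$.

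If $f$ is merely continuous, $r$ can tend to zero arbitrarily slowly near a solution. Comparing $r$ with a preset tolerance on a grid may then miss that solution. The pooled residual $r(x,Z)$ behaves better, because it is small as soon as no single $y$ makes $f(z,y)$ appreciably negative for all $z\in Z$.

Choose positive sequences with
$$\varepsilon_k\to0,\qquad h_k/\varepsilon_k^2\to0,\qquad \omega(h_k)/\varepsilon_k\to0.\tag{2.1}$$
For the default modulus one may take $\varepsilon_k=k^{-1/2}$ and $h_k=2^{-k}$.

Given $x^0\in C$, choose finite sets $G_1\subseteq G_2\subseteq\dots\subseteq C$ such that every point of $C\cap B(x^0,k)$ lies within $h_k$ of $G_k$. Such sets are obtained by projecting cubic grids onto $C$. They do not depend on $f$.

**Algorithm 2.1.** For $k=1,2,\dots$ perform the following steps.

*Step 1.* Let $S_k$ be the set of points $x\in G_k$ that pass at least one of the tests
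$$r\big(x,\,G_k\cap B(x,\varepsilon_k)\big)\le\varepsilon_k,\tag{2.2}$$
$$r(x)<\operatorname{dist}(x,\,S_1\cup\dots\cup S_{k-1}).\tag{2.3}$$

*Step 2.* If $S_k\neq\emptyset$, let $x^k$ be a point of $S_k$ nearest to $x^0$. Otherwise let $x^k$ be a point of $G_k$ farthest from $x^0$.

Test (2.2) detects a regular solution at all sufficiently late iterations. Test (2.3) ensures that every solution is detected along a subsequence.

When several solutions compete, Step 2 may jump between them. The next algorithm prevents this by revising a choice only when necessary, as in the finite injury arguments of computability theory. It acts on finite sets $T_k$ chosen by one of two rules.

- *Rule I.* $T_k=S_k$.
- *Rule II.* $T_k$ is the first nonempty set among $P_{1,k},\dots,P_{k,k}$, and $T_k=\emptyset$ if there is none. Here
$$P_{m,k}=\{x\in G_k:\ \|x-x^0\|\le m+h_k,\ \ \operatorname{dist}(x,S_l)\le h_l+h_k\ \text{ for } m\le l\le k\}.$$

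**Algorithm 2.2.** Choose $\tau>0$ and a rule. Put $\tau_j=2^{-j-1}\tau$ and $c_0=x^0$. For $k=1,2,\dots$ perform the following steps.

*Step 1.* Compute $S_k$ as above, and then $T_k$. If $T_k=\emptyset$, put $\hat x^k=x^0$ and skip Step 2.

*Step 2.* For $j=1,\dots,k$ in turn, keep $c_j$ if it is already defined and satisfies
$$\operatorname{dist}(c_j,T_k)\le\tau_j,\qquad\|c_j-c_{j-1}\|\le\operatorname{dist}(c_{j-1},T_k)+\tau_j.\tag{2.4}$$
Otherwise let $c_j$ be a point of $T_k$ nearest to $c_{j-1}$. Finally put $\hat x^k=c_k$.

## 3 Convergence results

Assumptions A₁–A₃ and (2.1) hold throughout this section. The set $\mathrm{Sol}(f)$ is closed by A₃. We first identify the cluster points of the sets $S_k$.

**Lemma 3.1.** *A point $\bar x$ belongs to $\mathrm{Sol}(f)$ if and only if there are indices $k_1<k_2<\cdots$ and points $p^j\in S_{k_j}$ with $p^j\to\bar x$.*

*Proof.* Suppose that $p^j\to\bar x\notin\mathrm{Sol}(f)$. There is $y\in C$ with $f(\bar x,y)<0$, and by A₂ we may take $\|y-\bar x\|<1$. By continuity there is $c>0$ such that $f(z,y)\le-c$ for all $z\in C$ near $\bar x$. Hence, for large $j$, the residuals in (2.2) and (2.3) at $p^j$ are both at least $c$. So $p^j$ fails (2.2) and must pass (2.3). This gives $\|p^j-p^{j-1}\|>c$ for all large $j$, a contradiction.

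Conversely, let $\bar x\in\mathrm{Sol}(f)$, and suppose that some neighbourhood of $\bar x$ meets only finitely many $S_k$. If $\bar x$ belonged to some $G_k$, it would pass (2.2) at every later iteration. Therefore it belongs to no $S_k$. Since each $S_k$ is finite, $\bar x$ has positive distance from $\bigcup_kS_k$.

Take $q^k\in G_k$ with $q^k\to\bar x$, and write $r(q^k)=-f(q^k,y^k)$ with $y^k\in C\cap B(q^k,1)$. Every cluster point $y$ of $\{y^k\}$ satisfies $f(\bar x,y)\ge0$, so $r(q^k)\to0$. Thus $q^k$ passes (2.3) for all large $k$, again a contradiction. ∎

The function $f(z,\cdot)$ need not be Lipschitz near the boundary of $C$. We get around this by sampling slightly inside $C$. Fix a point $a$ in the relative interior of $C$ and $b>0$ with $B(a,b)\cap\operatorname{aff}C\subseteq C$. Put $s_k=2h_k/b$, and for $u\in C$ let
$$\pi_k(u)=\Pr\nolimits_{C\cap B(x^0,k)}\big((1-s_k)u+s_ka\big),\qquad N_k(u)=\{z\in G_k:\|z-\pi_k(u)\|<2h_k\},$$
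where $\Pr$ is the metric projection. The set $N_k(u)$ is nonempty. Let $\lambda_z(u)$, $z\in G_k$, be the weights that are proportional to $\max\{0,\,2h_k-\|z-\pi_k(u)\|\}$ and sum to one. They are continuous in $u$, so
$$f_k(u,y)=\sum_{z\in G_k}\lambda_z(u)\,[f(z,y)-f(z,u)]\tag{3.1}$$
defines a member of $\mathcal B$. These objects are used only in the proofs.

**Lemma 3.2.** *We have $f_k\to f$ in $\mathcal B$. Moreover, for each bounded set $K\subseteq C$ there is $M>0$ such that the following hold for all large $k$.*

(i) *If $u\in K$ and $z\in N_k(u)$, then $\|z-u\|\le Mh_k$ and $f(z,u)\ge-Mh_k$.*

(ii) *If $u\in K\cap\mathrm{Sol}(f_k)$, then $\operatorname{dist}(u,S_k)\le Mh_k$.*

*Proof.* (i) For large $k$ we have $s_k\le\frac12$ and $\pi_k(u)=(1-s_k)u+s_ka$ for all $u\in K$. Given $z\in N_k(u)$, the point $w=a+(z-\pi_k(u))/s_k$ lies in $B(a,b)\cap\operatorname{aff}C\subseteq C$, and $z=(1-s_k)u+s_kw$. Hence $\|z-u\|=s_k\|w-u\|$ and
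$$0=f(z,z)\le(1-s_k)f(z,u)+s_kf(z,w).$$
The points $u,w,z$ range over a fixed bounded set, on which $f$ is bounded. Both estimates follow.

The first estimate, the identity $f(u,u)=0$ and the uniform continuity of $f$ on bounded sets give $f_k\to f$.

(ii) Fix $p\in N_k(u)$. For each $y\in C$ we have $f_k(u,y)\ge0$. So some $z\in N_k(u)$ satisfies
$$f(z,y)\ge f(z,u)\ge-Mh_k\ge-\varepsilon_k,$$
and $\|z-p\|<4h_k\le\varepsilon_k$. Here $k$ is large, independently of $u$ and $y$. Thus $p$ passes (2.2), and $\|p-u\|\le Mh_k$. ∎

**Lemma 3.3.** *If a solution $x^*$ satisfies* B₁ *or* B₂*, then $\operatorname{dist}(x^*,S_k)\le h_k$ for all large $k$. For every regular solution $x^*$ we have $\operatorname{dist}(x^*,S_k)\to0$.*

*Proof.* For large $k$ choose $p\in G_k$ with $\|p-x^*\|\le h_k\le1$, and let $y\in C\cap B(p,1)$. To show that $p$ passes (2.2), we must find $z\in G_k\cap B(p,\varepsilon_k)$ with $f(z,y)\ge-\varepsilon_k$. All thresholds on $k$ below are independent of $y$.

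*Case 1:* B₁ *holds.* Put $t=\varepsilon_k/4$ and $u=x^*+t(y-x^*)$, and take $z\in N_k(u)$. Lemma 3.2(i) with $K=C\cap B(x^*,2)$ gives
$$\|z-p\|\le Mh_k+\varepsilon_k/2+h_k\le\varepsilon_k$$
for large $k$. In particular $z$ is near $x^*$, so $f(z,x^*)\le0$. As in Minty's lemma, convexity yields
$$-Mh_k\le f(z,u)\le(1-t)f(z,x^*)+tf(z,y)\le tf(z,y).$$
By (2.1), $f(z,y)\ge-4Mh_k/\varepsilon_k\ge-\varepsilon_k$ for large $k$.

*Case 2:* B₂ *holds on $C\cap B(x^*,2\delta)$, where $0<\delta\le1$.* Take $z=p$. Once $h_k\le\delta$, the point $p+\delta(y-p)$ lies in that ball. Hence, for large $k$,
$$f(p,y)\ge\delta^{-1}f\big(p,\,p+\delta(y-p)\big)\ge-\delta^{-1}L\,\omega(h_k)\ge-\varepsilon_k.$$

This proves the first assertion. If B₃ holds, then $f_k\to f$ provides points $u^k\in\mathrm{Sol}(f_k)$, for large $k$, with $u^k\to x^*$. Lemma 3.2(ii) then gives $\operatorname{dist}(x^*,S_k)\to0$. Finally, the set $\{x:\operatorname{dist}(x,S_k)\to0\}$ is closed, so it contains every regular solution. ∎

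We also need the following case of Ky Fan's inequality.

**Lemma 3.4** (see [18]). *If $C$ is nonempty, compact and convex, then $\mathrm{Sol}(g)\ne\emptyset$ for every $g\in\mathcal B$.*

**Theorem 3.5.** *Suppose that* A₁–A₃ *hold. Let $\{x^k\}$ be generated by Algorithm 2.1, and put $d=\operatorname{dist}(x^0,\mathrm{Sol}(f))\in[0,+\infty]$.*

(i) *Every cluster point of $\{x^k\}$ is a solution, and $\liminf_k\|x^k-x^0\|=d$. Thus $\mathrm{Sol}(f)=\emptyset$ if and only if $\|x^k-x^0\|\to\infty$. If $\mathrm{Sol}(f)\neq\emptyset$, a subsequence converges to a solution nearest to $x^0$.*

(ii) *If some nearest solution is regular, then $\|x^k-x^0\|\to d$. If, moreover, the nearest solution is unique, then*
$$x^k\to\Pr\nolimits_{\mathrm{Sol}(f)}(x^0).$$

*Proof.* (i) If $C$ is bounded, Lemma 3.4 applied to $f_k$ and Lemma 3.2(ii) show that $S_k\ne\emptyset$ for large $k$. If $C$ is unbounded, it contains a point at distance $k$ from $x^0$, so $\|x^k-x^0\|\ge k-h_k$ whenever $S_k=\emptyset$. In both cases, all but finitely many terms of a convergent subsequence satisfy $x^k\in S_k$. By Lemma 3.1 its limit is a solution. Hence $\liminf_k\|x^k-x^0\|\ge d$, including when $d=+\infty$.

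If $d<\infty$, let $x^*$ be a nearest solution. Lemma 3.1 gives $p^j\in S_{k_j}$ with $p^j\to x^*$. Then $\|x^{k_j}-x^0\|\le\|p^j-x^0\|\to d$. This proves the equality, and any cluster point of $\{x^{k_j}\}$ is a nearest solution.

(ii) If $x^*$ is a regular nearest solution, Lemma 3.3 gives
$$\|x^k-x^0\|\le d+\operatorname{dist}(x^*,S_k)\to d.$$
So $\{x^k\}$ is bounded, and by (i) all its cluster points are nearest solutions. Both claims follow. ∎

**Corollary 3.6.** *Suppose that* A₁–A₃ *hold and $\mathrm{Sol}(f)\ne\emptyset$. Every solution is regular in each of the following cases:*

(a) *$f$ is pseudomonotone.*

(b) *Near each solution, $|f(z,y)-f(x,y)|\le L\,\omega(\|z-x\|)$ for some $L$. With the default $\omega$, this includes all locally Hölder continuous $f$.*

(c) *$f$ belongs to a certain dense $G_\delta$ subset of $\mathcal B$, which depends only on $C$.*

*In case* (a)*, Algorithm 2.1 converges to $\Pr_{\mathrm{Sol}(f)}(x^0)$ for every $x^0\in C$. In cases* (b) *and* (c) *it does so whenever the nearest solution is unique. This holds for almost every $x^0\in C$, with respect to Lebesgue measure on $\operatorname{aff}C$.*

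*Proof.* (a) Every solution is a Minty solution and so satisfies B₁. Conversely, let $x$ be a Minty solution, let $y\in C$, and put $z_t=x+t(y-x)$. Then $0=f(z_t,z_t)\le tf(z_t,y)$, and letting $t\downarrow0$ gives $f(x,y)\ge0$. Hence
$$\mathrm{Sol}(f)=\bigcap_{z\in C}\{x\in C:f(z,x)\le0\}$$
is convex, and the nearest solution is unique.

(b) Since $f(x^*,y)\ge0$, every solution $x^*$ satisfies B₂.

(c) For each closed ball $K$ with rational centre and radius, the set $\mathcal A_K=\{g\in\mathcal B:\mathrm{Sol}(g)\cap K\ne\emptyset\}$ is closed, by compactness of $K$. Its boundary is therefore nowhere dense. By Baire's theorem, the bifunctions lying on none of these countably many boundaries form a dense $G_\delta$ set. Let $f$ be one of them and let $x^*\in\mathrm{Sol}(f)$. Then $f$ is interior to $\mathcal A_K$ for every such $K$ containing $x^*$, which gives B₃.

It remains to check uniqueness almost everywhere. By Rademacher's theorem, $\operatorname{dist}(\cdot,\mathrm{Sol}(f))$ is differentiable almost everywhere in $\operatorname{aff}C$. At such a point $x^0\notin\mathrm{Sol}(f)$, its gradient equals $(x^0-x^*)/d$ for every nearest solution $x^*$. So $x^*$ is unique. ∎

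Case (a) and Theorem 3.5(i) give the conclusions of Theorems 3.3 and 3.5 of [2], without polyhedrality or any subdifferential assumption. We now turn to Algorithm 2.2, which needs no uniqueness.

**Lemma 3.7.** *Let $T$ be nonempty and closed, and suppose that $\operatorname{dist}(\cdot,T_k)\to\operatorname{dist}(\cdot,T)$ pointwise. Then $\{\hat x^k\}$ converges to a point $\hat x\in T$ with $\|\hat x-x^0\|\le\operatorname{dist}(x^0,T)+\tau$.*

*Proof.* The sets $T_k$ are nonempty for large $k$. Their distance functions are 1-Lipschitz, so they converge uniformly on bounded sets.

We show by induction that each $c_j$ changes only finitely often. Suppose that $c_{j-1}$ is eventually equal to $c$. Any late replacement of $c_j$ lies in $K=B(c,\operatorname{dist}(c,T)+1)$. For all large $k$ and $l$,
$$|\operatorname{dist}(\cdot,T_k)-\operatorname{dist}(\cdot,T_l)|\le\tau_j\quad\text{on }K.$$
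A value assigned to $c_j$ at such an iteration $k$ therefore satisfies (2.4) at all later iterations. This completes the induction.

Let $\bar c_j$ be the final value of $c_j$. After Step 2, (2.4) holds for all $j\le k$. Hence $\|c_{i+1}-c_i\|\le\tau_i+\tau_{i+1}$ for $1\le i<k$, and so $\|\hat x^k-\bar c_j\|\le3\tau_j$ for each $j\ge1$ and all large $k$. Thus $\{\hat x^k\}$ is a Cauchy sequence. Its limit satisfies $\operatorname{dist}(\hat x,T)\le4\tau_j$ for every $j\geq1$, and $\|\hat x-x^0\|\le\operatorname{dist}(x^0,T)+4\tau_1$. Since $4\tau_1=\tau$, the lemma follows. ∎

**Theorem 3.8.** *Suppose that* A₁–A₃ *hold and $\mathrm{Sol}(f)\neq\emptyset$, and let $x^0\in C$ be arbitrary.*

(i) *If every solution is regular, Algorithm 2.2 with Rule I converges to a solution $\hat x$ with $\|\hat x-x^0\|\le\operatorname{dist}(x^0,\mathrm{Sol}(f))+\tau$.*

(ii) *If at least one solution satisfies* B₁ *or* B₂*, Algorithm 2.2 with Rule II converges to a solution.*

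*Proof.* (i) For every $c\in\mathbb R^n$, Lemma 3.1 gives $\liminf_k\operatorname{dist}(c,S_k)\ge\operatorname{dist}(c,\mathrm{Sol}(f))$. Lemma 3.3 gives the reverse inequality for the upper limit. Apply Lemma 3.7 with $T=\mathrm{Sol}(f)$.

(ii) Consider the compact sets
$$P_m=\{x\in C:\ \|x-x^0\|\le m,\ \ \operatorname{dist}(x,S_l)\le h_l\ \ \forall l\ge m\}.$$
They lie in $\mathrm{Sol}(f)$ by Lemma 3.1, and they are nonempty for large $m$ by Lemma 3.3. Let $m^*$ be the first index with $P_{m^*}\ne\emptyset$.

For fixed $m$, the sets $P_{m,k}$ are uniformly bounded, and their cluster points as $k\to\infty$ lie in $P_m$. So $P_{m,k}=\emptyset$ for $m<m^*$ and large $k$. Also, for $k\ge m^*$, each point of $P_{m^*}$ is within $h_k$ of a point of $G_k$, and that point belongs to $P_{m^*,k}$. Consequently $T_k=P_{m^*,k}$ for large $k$, and $T_k\to P_{m^*}$ in the Hausdorff metric. Apply Lemma 3.7 with $T=P_{m^*}$. ∎

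## 4 Sharpness of the assumptions

In this section a *method* knows $C$ and $x^0$, and learns about $f$ only through queries. A query at $z\in C$ returns the whole function $f(z,\cdot)$. For a variational inequality it returns $F(z)$. Finitely many queries precede each iterate, and a run that does not produce an infinite sequence counts as a failure.

Queries and iterates may depend arbitrarily on earlier answers. In a randomized method they are measurable functions of the earlier answers and a random seed. This model includes Algorithms 2.1 and 2.2, the method of [2] and the usual extragradient and linesearch methods. It does not include exact resolvent steps.

Our first result shows that the modulus in B₂ has to be fixed in advance. For a nonempty family $\Omega$ of concave moduli, let $\mathcal V(\Omega)$ be the class of variational inequalities on $[0,1]^n$ such that, for some $\omega\in\Omega$ and some $L$,
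$$\|F(x)-F(x')\|\le L\,\omega(\|x-x'\|)\quad\forall x,x'\in[0,1]^n.$$
Concavity gives $t=O(\omega(t))$ on bounded intervals, so $\mathcal V(\Omega)$ contains all Lipschitz problems.

**Theorem 4.1.** *For $n\ge2$ the following are equivalent.*

(a) *There is a modulus $\omega_0$ such that every $\omega\in\Omega$ satisfies $\omega(t)=O(\omega_0(t))$ as $t\to0$.*

(b) *Some deterministic method converges to a solution of every problem in $\mathcal V(\Omega)$.*

(c) *Some deterministic or randomized method converges almost surely to a solution of every problem in $\mathcal V(\Omega)$ whose solution set is convex.*

*In particular, no method converges almost surely to a solution of every continuous variational inequality on $[0,1]^n$, even if the solution set is known to be convex.*

*Proof.* (a)⇒(b). A solution $x^*$ exists by Lemma 3.4. It satisfies
$$\langle F(z),y-z\rangle\ge-\|F(x^*)\|\,\|z-x^*\|-L\sqrt n\,\omega(\|z-x^*\|).$$
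So B₂ holds with $\omega_0$, and Theorem 3.8(ii) applies.

The implication (b)⇒(c) is immediate. For (c)⇒(a), fix a method as in (c). We first assume that it is measurable, as randomized methods are by definition.

*Step 1: the test problems.* Let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\{2,4\}$, and independent of the seed. Put $I_0=[0,1]$, and let $I_i$ be the $\sigma_i$-th of the five equal closed subintervals of $I_{i-1}$. These intervals have one common point $v_\sigma\in(0,1)$, and the map $\sigma\mapsto v_\sigma$ is injective.

For a convergent real sequence $\gamma=(\gamma_i)_{i\ge0}$, define continuous functions $\psi,\theta$ on $[0,1]$ as follows.

- At the left and right endpoints of $I_i$, $\psi$ equals $-5^{-i}$ and $5^{-i}$ respectively, and $\theta$ equals $\gamma_i$.
- Both functions are affine on each of the two intervals forming $I_i\setminus\operatorname{int}I_{i+1}$.
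- $\psi(v_\sigma)=0$ and $\theta(v_\sigma)=\lim_i\gamma_i$.

Then $\psi$ is strictly increasing and 4-Lipschitz. Put
$$F_{\sigma,\gamma}(x)=\big(\theta(x_2),\,\psi(x_2),\,1,\dots,1\big).$$
The solutions have $x_2=v_\sigma$ and $x_3=\dots=x_n=0$. Their first coordinate is $0$ if $\lim\gamma_i>0$, is $1$ if $\lim\gamma_i<0$, and is arbitrary if $\lim\gamma_i=0$. So the solution set is always convex. If $x_2\notin I_i$, then $F_{\sigma,\gamma}(x)$ depends only on $\sigma_1,\dots,\sigma_i$ and $\gamma_0,\dots,\gamma_i$.

*Step 2: for fixed $\gamma$, almost surely no query has $x_2=v_\sigma$.* Fix the seed, and suppose that the $l$-th query is the first one with $x_2=v_\sigma$. The earlier queries have $x_2\notin I_i$ for some $i$. Every $\sigma'$ beginning with $\sigma_1,\dots,\sigma_i$ produces the same first $l$ queries. By injectivity, $\sigma$ is determined by $(l,\sigma_1,\dots,\sigma_i)$. So only countably many $\sigma$ are exceptional, and Fubini's theorem proves the claim.

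*Step 3: waiting times.* To each finite increasing sequence $\mathbf m=(m_1,\dots,m_j)$ of positive integers we assign an integer $\nu(\mathbf m)$, by recursion on $j$. Put $\nu_0=-1$ and $\nu_l=\nu(m_1,\dots,m_l)$ for $1\le l<j$, and define
$$\gamma_i^{\mathbf m}=\begin{cases}(-1)^l2^{-m_l},&\nu_{l-1}<i\le\nu_l,\quad 1\le l<j,\\ (-1)^j2^{-m_j},&i>\nu_{j-1}.\end{cases}$$
The mapping $F_{\sigma,\gamma^{\mathbf m}}$ is Lipschitz. Its unique solution has first coordinate $u_j=1$ for odd $j$ and $u_j=0$ for even $j$.

By (c), almost surely some iterate with $k\ge j$ satisfies $|x_1^k-u_j|<\frac13$. By Step 2, the finitely many queries preceding it have $x_2\neq v_\sigma$. We may therefore choose $\nu(\mathbf m)>\nu_{j-1}$ so large that the following event $E(\mathbf m)$ has probability at least $1-2^{-j}$: *in the run on $F_{\sigma,\gamma^{\mathbf m}}$, such an iterate is issued before any query with $x_2\in I_{\nu(\mathbf m)}$.*

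Only finitely many sequences $\mathbf m$ end in a given integer $m$. Choose $t_m$ strictly decreasing to $0$ with $t_m\le5^{-\nu(\mathbf m)-1}$ for all of them. Let $\omega_0$ be a modulus with $\omega_0(t_{m+1})=2^{-m}$ for all $m\ge1$. We claim that (a) holds with this $\omega_0$.

*Step 4: the counterexample.* Suppose that some $\omega\in\Omega$ is not $O(\omega_0)$. If $\omega(t_m)<2^{-m}$, then $\omega\le\omega_0$ on $[t_{m+1},t_m]$. So there are infinitely many integers $m_1<m_2<\cdots$ with $\omega(t_{m_j})\ge2^{-m_j}$. Put
$$\nu_j=\nu(m_1,\dots,m_j),\qquad \ell_j=5^{-\nu_j-1},\qquad \gamma_i=(-1)^j2^{-m_j}\quad(\nu_{j-1}<i\le\nu_j).$$
Then $2^{-m_j}\le\omega(\ell_j)$.

The function $\theta$ varies only on the intervals forming $I_{\nu_j}\setminus\operatorname{int}I_{\nu_j+1}$, which we call ramps. The two ramps of index $j$ have length at least $\ell_j$. On each of them $\theta$ is affine and changes by at most $2\cdot2^{-m_j}$.

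Consider an interval of length $t$. If it contains whole ramps, let $j$ be their least index. Then $\ell_j\le t$, and together these ramps contribute at most $8\cdot2^{-m_j}\le8\omega(t)$ to the change of $\theta$. At most two further ramps overlap the interval. By concavity, one of index $i$ contributes at most $2\omega(\ell_i)\min\{1,t/\ell_i\}\le2\omega(t)$. Thus $\theta$ changes by at most $12\omega(t)$ over the interval, and $F_{\sigma,\gamma}\in\mathcal V(\Omega)$.

On $E(m_1,\dots,m_j)$, the runs on $F_{\sigma,\gamma}$ and $F_{\sigma,\gamma^{(m_1,\dots,m_j)}}$ coincide up to the iterate named in that event. By the Borel-Cantelli lemma, almost surely all but finitely many of these events occur. Then $x_1^k<\frac13$ and $x_1^k>\frac23$ both hold infinitely often. By Fubini's theorem there is a fixed $\sigma$ for which this happens almost surely. This contradicts (c).

For a deterministic method no measurability assumption is needed. As long as no query has $x_2=v_\sigma$, each finite part of the run is determined by a finite prefix of $\sigma$. So the events $E(\mathbf m)$ are open sets, and the same proof applies.

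Finally, the family of all concave moduli violates (a). Given $\omega_0$, the least concave majorant of $\min\{1,\sqrt{\omega_0}\}$ is a concave modulus that is not $O(\omega_0)$. ∎

The restriction $n\ge2$ is necessary, since bisection solves every continuous variational inequality on $[0,1]$.

We next show that B₃ is exact for approximation in a neighbourhood of a given problem. For a deterministic method and a solvable $g\in\mathcal B$, let $e(g)$ be the upper limit of the distance from $x^k$ to the set of solutions of $\mathrm{EP}(g,C)$ nearest to $x^0$. Put $e(g)=\infty$ if the run produces only finitely many iterates. We call the method *reliable at $f$* if $e(g_j)\to0$ whenever solvable bifunctions $g_j$ converge to $f$ in $\mathcal B$. The method receives exact data for each $g_j$.

**Theorem 4.2.** *Suppose that* A₁–A₃ *hold and that $\mathrm{EP}(f,C)$ has a unique solution $x^*$ nearest to $x^0$. The following are equivalent.*

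(a) *$x^*$ satisfies* B₃.

(b) *Algorithm 2.1 is reliable at $f$.*

(c) *Some deterministic method is reliable at $f$.*

*Proof.* Put $d=\|x^*-x^0\|$. For each $\eta>0$ there are $\delta>0$ and an open neighbourhood $U$ of $f$ such that
$$\mathrm{Sol}(g)\cap B(x^0,d+4\delta)\subseteq B(x^*,\eta)\quad\forall g\in U.\tag{4.1}$$
Indeed, otherwise a limit of solutions of problems $g_j\to f$ would be a second nearest solution for $f$.

(a)⇒(b). Shrink $U$ so that every $g\in U$ has a solution in $B(x^*,\delta)$. Fix $g\in U$. Its approximations (3.1) eventually lie in $U$, so Lemma 3.2(ii) gives $\limsup_k\|x^k-x^0\|\le d+\delta$ in the run on $g$. By Theorem 3.5(i) and (4.1), all cluster points of this run lie in $B(x^*,\eta)$. So do the nearest solutions for $g$. Hence $e(g)\le2\eta$.

The implication (b)⇒(c) is immediate.

(c)⇒(a). For $g\in\mathcal B$ and a continuous function $\varphi:C\to[0,1]$, put
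$$g^\varphi(x,y)=\max\{g(x,y),\ \varphi(x)g(x,y)\}.$$
Then $g^\varphi\in\mathcal B$ and $\mathrm{Sol}(g^\varphi)=\mathrm{Sol}(g)\cup\varphi^{-1}(0)$.

Suppose that B₃ fails. Then $C$ is not a singleton, so it has no isolated points. By (4.1) there are $\delta>0$ and $g_j\to f$ with $\mathrm{Sol}(g_j)\cap B(x^0,d+4\delta)=\emptyset$.

We may assume that each $g_j$ is solvable. For bounded $C$ this is Lemma 3.4. For unbounded $C$, take $q^j\in C$ with $\|q^j\|\to\infty$, replace $g_j$ by $g_j^\varphi$ with $\varphi(x)=\min\{1,\|x-q^j\|\}$, and discard finitely many terms.

Fix a deterministic method and $j\ge1/\delta$. Start with $i=0$, $\varphi_0\equiv1$ and $V_0=\{x\in C:\|x-x^*\|<1/j\}$. Answer each query according to the current bifunction $g_j^{\varphi_i}$. Whenever the method issues an iterate outside $B(x^0,d+2\delta)$, make the following update.

1. Choose a closed ball $D$ of positive radius, centred in $C$, such that $D\cap C\subseteq V_i$ and $D$ contains no earlier query.
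2. Let $V_{i+1}$ be the intersection of $C$ with the concentric open ball of half the radius.
3. Take a continuous $\beta:C\to[0,1]$ that equals $1$ on $V_{i+1}$ and vanishes outside $D$. Put $\varphi_{i+1}=\varphi_i-2^{-i-1}\beta$, and increase $i$ by one.

At every stage $2^{-i}\le\varphi_i\le1$, with $\varphi_i=2^{-i}$ on $V_i$. Let $\varphi$ be the last function, or the uniform limit if there are infinitely many updates. Updates do not alter earlier answers, so we have described the run of the method on the solvable bifunction $\tilde g_j=g_j^\varphi$.

If there are finitely many updates, then $\varphi>0$, and $\tilde g_j$ has no solution in $B(x^0,d+4\delta)$. The iterates either stop or eventually stay in $B(x^0,d+2\delta)$. Hence $e(\tilde g_j)\ge2\delta$.

If there are infinitely many updates, the nested compact sets $D\cap C$ have a common point, and $\varphi$ vanishes there. The nearest solutions then lie in $B(x^0,d+\delta)$, while infinitely many iterates lie outside $B(x^0,d+2\delta)$. Hence $e(\tilde g_j)\ge\delta$.

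Finally, $0\le\tilde g_j-g_j\le\max\{0,-g_j\}$, and the difference vanishes unless $\|x-x^*\|<1/j$. Since $g_j\to f$ and $f(x^*,\cdot)\ge0$, it tends to zero uniformly on bounded sets. So $\tilde g_j\to f$, and the method is not reliable at $f$. ∎

The next result shows that uniqueness cannot be removed from Theorem 3.5(ii), and that no deterministic method achieves $\tau=0$ in Theorem 3.8(i).

**Proposition 4.3.** *Let $C=[-2,2]$ and $x^0=0$. No deterministic method converges to a nearest solution of every 1-Lipschitz variational inequality on $C$.*

*Proof.* Put $J_i=(-1)^i[1-2^{-i},\,1-3\cdot2^{-i-2}]$ for $i\ge1$. These intervals alternate in sign, and their absolute values increase from $\frac12$ towards $1$. Start with $F(x)=\operatorname{dist}(x,\{\pm1\}\cup\bigcup_iJ_i)$.

To *raise $F$* on an open interval $V\subseteq(-1,1)$ means to replace it by
$$\max\{F,\ \min\{\eta,\operatorname{dist}(\cdot,\mathbb R\setminus V)\}\},$$
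where $\eta>0$ is smaller than all positive answers given so far. Start with the index $i=1$ and apply two rules.

- If the $m$-th query lies in some $J_l$, then before answering raise $F$ on an interval around the query that has length at most $2^{-m-1}|J_l|$ and meets no other $J_{l'}$.
- If an iterate satisfies $(-1)^ix^k>\frac14$, raise $F$ on an interval that contains $J_i$ and meets no other $J_l$. Then increase $i$ by one.

Queries are answered with the current $F$. All answers are positive, except those at $\pm1$, so no answer is changed later. The pointwise supremum of the functions constructed is nonnegative, 1-Lipschitz and consistent with the run. Its solutions are its zeros and the point $-2$.

If the index increases infinitely often, the iterates do not converge. Suppose it stops at $i$. Then $F>0$ on $J_1,\dots,J_{i-1}$, while the raised intervals cover at most half of $J_i$. So all nearest solutions lie in $J_i$. But $(-1)^ix^k\le\frac14$ for all late iterates. ∎

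**Remark 4.4.** Exponential cost is unavoidable for deterministic methods. Take $C=[0,1]^n$, $x^0=0$ and $F_0\equiv-\mathbf 1/\sqrt n$, whose only solution is $\mathbf 1=(1,\dots,1)$. Divide $[0,\frac12]^n$ into $m^n$ equal cubes.

If an iterate is issued after fewer than $m^n$ queries, the interior of some cube, with centre $q$, has not been visited. The $4m$-Lipschitz mapping $\min\{1,4m\|x-q\|_\infty\}F_0$ gives the same answers, and its unique nearest solution is $q$. Since $\|q-\mathbf 1\|\ge\sqrt n/2$, the iterate has error at least $\sqrt n/4$ on one of the two problems. Exponential bounds for finding an arbitrary approximate fixed point are proved in [16].

## 5 Applications to the Cournot-Nash equilibrium model

In the market model used in [2], firm $i$ chooses an output $x_i$ and earns
$$u_i(x)=x_i\,p_i(x_1+\dots+x_n)-c_i(x_i),$$
where $p_i$ is its price function and $c_i$ its cost function. Let $C$ be a product of nonempty closed intervals in $[0,\infty)$, possibly unbounded. The Nash equilibria are the solutions of $\mathrm{EP}(f,C)$ with
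$$f(x,y)=\sum_{i=1}^n\big[u_i(x)-u_i(x_1,\dots,x_{i-1},y_i,x_{i+1},\dots,x_n)\big].$$

**Corollary 5.1.** *Suppose that all $p_i$ and $c_i$ are continuous on $[0,\infty)$ and that each $u_i$ is concave in $x_i$ on $C$. Then the iterates of Algorithm 2.1 tend to infinity if and only if the market has no equilibrium.*

*Suppose further that an equilibrium exists, that all $p_i$ and $c_i$ are locally Hölder continuous, and that the default modulus is used. Then Algorithm 2.1 converges to the nearest equilibrium whenever it is unique. Algorithm 2.2 converges to an equilibrium from every starting point.*

*Proof.* Assumptions A₁–A₃ hold, and in the second case $f$ is locally Hölder continuous, so every equilibrium satisfies B₂. Apply Theorems 3.5 and 3.8. ∎

**Example 5.2.** Consider two firms with economies of scale:
$$C=[0,4]^2,\qquad p_i(s)=\tfrac{17}2-s,\qquad c_i(t)=7t-\tfrac34t^2.$$
Then $u_i(x)=x_i(\frac32-x_j)-\frac14x_i^2$, where $j$ is the other firm. The best response is $x_i=\max\{0,3-2x_j\}$, so the equilibria are $(1,1)$, $(3,0)$ and $(0,3)$. Moreover,
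$$f(x,y)=\langle F(x),y-x\rangle+\tfrac14\|y-x\|^2,\qquad F_i(x)=\tfrac12x_i+x_j-\tfrac32.$$

For distinct equilibria $z$ and $x^*$ we get $f(z,x^*)\ge\frac14\|z-x^*\|^2>0$. Every Minty solution is an equilibrium, so there is no Minty solution, and $f$ is not pseudomonotone. The hypotheses of [2, 4, 5] therefore fail.

By Corollary 5.1, Algorithm 2.1 converges to whichever of the three equilibria is strictly closest to $x^0$. For $x^0=(0,0)$ the limit is $(1,1)$, although this equilibrium repels best-response dynamics.

## 6 Conclusion

For continuous equilibrium problems in $\mathbb R^n$ that are convex in the second argument, unsolvability can be recognized from the divergence of an iterative sequence without any monotonicity. For convergence to a unique nearest solution, pseudomonotonicity can be replaced by any one of three conditions on that solution. A single solution satisfying B₁ or B₂ suffices for convergence to some solution.

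Within the query model of Section 4, continuity alone does not allow convergence of the whole sequence for $n\ge2$. For deterministic methods, neither uniqueness of the nearest solution nor exponential cost can be avoided. These results concern what can be computed in the limit, and we make no claim about convergence rates or practical efficiency in high dimension.
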